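# Switches concealed by symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brodsky and Darkhovsky detect random switches in the mean by summing the centred observations over balls around the sample mean. The noise law is unknown and is only assumed to be centrally symmetric. We ask which mixtures this test detects whatever the noise may be. For two classes we bound the limit of the statistic from below in terms of the noise covariance alone, with a constant that is asymptotically exact in every dimension. For an arbitrary number of classes, the test is consistent for every noise if and only if a single vector moment of the class centres is nonzero. When this vector vanishes, some noise conceals the mixture completely. We determine how many moments such a noise can have and when it can be log-concave. A random linear change of coordinates removes the effect.

## 1. Introduction

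The papers of Brodsky and Darkhovsky (2013, 2017) treat mixtures of ordinary and abnormal observations by means of one statistic, $\Psi_N(b)$, which compares the observations inside and outside a ball of radius $b$. Their bounds for the type 2 error assume that the decision threshold lies below $\max_b|\Psi(b)|$, where $\Psi$ is the limit of $\Psi_N$. This maximum depends on the unknown noise, and they give no lower bound for it. Here we find out how small the noise can make it, and when the noise can make it zero.

We begin with the earlier work. Univariate location mixtures of an unknown symmetric density were studied by Bordes, Mottelet and Vandekerkhove (2006) and by Hunter, Wang and Hettmansperger (2007). Butucea and Vandekerkhove (2014) express the symmetry through the imaginary part of a characteristic function, as we do below. These authors use the whole distribution. In dimension two or more the ball statistic keeps only one vector from each sphere, and our problem comes from this loss of information.

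The skewness vector $\mathbf E|Y|^2Y$ of a centred random vector goes back to Móri, Rohatgi and Székely (1993). Loperfido (2015) and Radojičić, Nordhausen and Virta (2025) apply it to mixtures. When third moments exist, it is immediate that a nonzero skewness vector forces $\Psi\not\equiv0$. One would expect the whole function $\Psi$ to see much more than this one vector. Our main theorem shows that, under the least favourable noise, it does not, unless all third moments of the class centres vanish.

The identity $\Psi\equiv0$ is also known in analysis. It is the *balance law* of Magnanini and Sakaguchi (1997), which says that a critical point of the heat flow does not move. The balance law does not imply central symmetry. To our knowledge, it has not been asked which distributions can be brought into balance by convolution with a symmetric law.

We consider two problems.

*The guaranteed size of the signal.* Given the classes and the covariance of the noise, find a lower bound for $\max_b|\Psi(b)|$ that holds for every symmetric noise.

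*Concealment.* Describe the configurations of classes for which some symmetric noise gives $\Psi\equiv0$.

The paper is organized as follows. Section 2 states the problem. For two classes, Theorem 1 in Section 3.2 gives the lower bound and Theorem 2 in Section 3.3 shows that it is asymptotically optimal. Section 3.4 treats any number of classes and contains the main result, Theorem 4. Section 4 deals with Gaussian noise, a modification of the test, and the error probabilities. Most proofs are given in the Appendix.

## 2. Problem statement

### 2.1. The model

The observations $Y_1,\dots,Y_N\in\mathbb R^d$ have the density
$$
f(y)=\sum_{j=0}^k\epsilon_jf_0(y-h_j),\qquad \epsilon_j>0,\quad \sum_j\epsilon_j=1,
$$
with distinct class centres $h_j$. Thus an observation is distributed as $Y=H+Z$, where $\mathbf P\{H=h_j\}=\epsilon_j$ and the noise $Z$ has density $f_0$ and is independent of $H$. The statistic below is shift invariant, so **we put the origin at the mean of the mixture**: $\mathbf EH=0$. We write $|\cdot|$ for the Euclidean norm and $B_b$ for the ball of radius $b$ about the origin.

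### 2.2. The ball statistic

Let $\theta_N$ be the sample mean. Suppose $N_1$ observations lie within distance $b$ of $\theta_N$ and $N_2$ lie farther away. The statistic of Brodsky and Darkhovsky is
$$
\Psi_N(b)=\frac1{N^2}\Big(N_2\sum_{\rm inside}Y_i-N_1\sum_{\rm outside}Y_i\Big)
=\frac1N\sum_{i=1}^N(Y_i-\theta_N)\,\mathbb I\{|Y_i-\theta_N|\le b\}.
$$
The hypothesis of no switches is rejected if $J_N=\sup_{b>0}|\Psi_N(b)|$ exceeds a threshold $C>0$. The original method restricts $b$ to a segment. This can only decrease $J_N$, so our negative results hold for every such segment. Put
$$
\Psi(b)=\mathbf E\,Y\,\mathbb I\{|Y|\le b\},\qquad J=\sup_{b>0}|\Psi(b)|.
$$

**Definition.** The noise *conceals* $H$ if $J=0$.

We call the test consistent if both error probabilities tend to zero for some fixed $C>0$. By Theorem 6 below, this happens exactly when $J>0$.

## 3. Main results

### 3.1. Assumptions

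**A1.** The density $f_0$ satisfies $f_0(-z)=f_0(z)$, and $\mathbf E|Z|<\infty$. When the covariance matrix of $Z$ exists, it is denoted by $\Sigma$.

**A2.** The vectors $H$ and $-H$ have different distributions.

**A3.** The sequence $\{Y_i\}$ is strictly stationary and ergodic.

Assumption A2 is necessary. Without it $f$ is itself a symmetric density, and no test can distinguish it from a homogeneous sample. Assumption A3 is needed only for the error probabilities.

For odd $j$ put
$$
M_j(t)=\mathbf E\langle t,H\rangle^j,\qquad \gamma_j=\mathbf E|H|^{j-1}H .
$$
A bounded vector is determined by its moments, so by A2 some $M_j$ is not identically zero. The least such odd $j$ is called the *order* of $H$ and is denoted by $n$. We have $n\ge3$, and generically $n=3$.

### 3.2. Two classes

Let $k=1$, $\epsilon=\epsilon_1<1/2$, $h=h_1-h_0$ and $u=h/|h|$. Put
$$
\kappa=\mathbf E\langle u,H\rangle^3=\epsilon(1-\epsilon)(1-2\epsilon)|h|^3 .
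$$

**Theorem 1.** *Suppose $\mathbf E|Z|^2<\infty$, and let*
$$
R^2=2\operatorname{tr}\Sigma+8\langle u,\Sigma u\rangle+\big(\epsilon^2+(1-\epsilon)^2\big)|h|^2 .
$$
*Then*
$$
\max_{0<b\le R}|\Psi(b)|\ \ge\ \frac{\kappa}{R^2}.
$$

No smoothness or unimodality of the noise is required. For example, if $d=1$ and the noise has variance $\sigma^2$, then
$$
J\ge\frac{\epsilon(1-\epsilon)(1-2\epsilon)|h|^3}{10\sigma^2+h^2}.
$$
The proof, given in the Appendix, averages $\Psi$ against Tukey's biweight.

### 3.3. Asymptotic optimality

For weak switches the bound of Theorem 1 cannot be improved.

**Theorem 2.** *Fix $d\ge1$, $0<\epsilon<1/2$ and $\sigma>0$. Then*
$$
\lim_{h\to0}\ \inf_{f_0:\ \Sigma=\sigma^2I}\ \frac{J}{\kappa}=\frac1{2(d+4)\sigma^2}.
$$

**Proof.** The lower bound follows from Theorem 1. For the upper bound take $u=e_1$ and a radial density $f_0$ of the Schwartz class.

Only the odd part $\frac12\mathbf E[f_0(y-H)-f_0(y+H)]$ of $f$ contributes to $\Psi$. By Taylor's formula, uniformly in $b$,
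$$
\Psi(b)=-\frac\kappa6\int_{B_b}y\,\partial_1^3f_0(y)\,dy+O(|h|^5).
$$
The tensor $\int_{B_b}y_i\,\partial_j\partial_l\partial_mf_0\,dy$ is orthogonally invariant and symmetric in $j,l,m$. It therefore equals $A(b)(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})$ for a scalar $A(b)$. Its trace is $d(d+2)A(b)=\int_{B_b}\langle y,\nabla v\rangle dy$, where $v=\Delta f_0$. Integrating by parts, we get
$$
\Psi(b)=-\frac\kappa2A(b)e_1+O(|h|^5),\qquad (d+2)A(b)=|B_b|\,v(b)-\int_{B_b}v\,dy. \tag{1}
$$
Here $|B_b|$ is the volume of the ball and $v(b)$ is the value of $v$ on its boundary.

Let $0<\tau<1/4$, and let $\pi_0,\pi_1$ be smooth probability densities supported in $(\tau,2\tau)$ and $(1-\tau,1)$, respectively. Let $U_r$ be the uniform density on $B_r$. Put
$$
\mu_j=\int r^j(\pi_1-\pi_0)\,dr,\qquad v(y)=\frac{2(d+2)}{\mu_2}\int U_r(y)\,(\pi_1-\pi_0)(r)\,dr .
$$
The function $v$ is smooth and radial. Also $\int_{B_b}v\le0$ for all $b$, with equality for $b\ge1$. Hence the radial solution of $\Delta f_0=v$ that vanishes outside $B_1$ is smooth, nonincreasing in $|y|$, and nonnegative.

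We have $\Delta|y|^2=2d$, $\Delta|y|^4=4(d+2)|y|^2$ and $\int|y|^jU_r\,dy=dr^j/(d+j)$. Green's formula then shows that $f_0$ is a probability density with covariance $\sigma_\tau^2I$, where
$$
\sigma_\tau^2=\frac{\mu_4}{2(d+4)\mu_2}.
$$
For $v=U_r$ the expression $|B_b|v(b)-\int_{B_b}v$ equals $0$ if $b<r$ and $-1$ if $b>r$. So for our $v$,
$$
A(b)=\frac2{\mu_2}\int_0^b(\pi_0-\pi_1)\,dr\in\Big[0,\frac2{\mu_2}\Big].
$$
By (1), $\limsup_{h\to0}\sigma_\tau^2J/\kappa\le\mu_4/(2(d+4)\mu_2^2)$. The quantity $\sigma_\tau^2J/\kappa$ does not change when $H$ and $Z$ are rescaled together. It remains to let $\tau\to0$, so that $\mu_2,\mu_4\to1$.

Theorem 2 is proved.

Up to scale, the limiting least favourable density solves $\Delta f_0=2(d+2)(U_1-\delta_0)$. On the line it is $\frac32(1-|z|)_+^2$. For Gaussian noise, (1) gives the constant $\frac12(d/2+1)^{d/2}e^{-d/2-1}/\Gamma(d/2+1)$. Table 1 compares the two constants.

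**Table 1.** The limit of $\sigma^2J/\kappa$ as $h\to0$.

| $d$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| least favourable noise | 0.100 | 0.083 | 0.063 | 0.036 |
| Gaussian noise | 0.154 | 0.135 | 0.112 | 0.080 |

### 3.4. Generalizations: multiple switchings

Now let $k$ be arbitrary. If $\gamma_n\neq0$, there is again a guaranteed signal.

**Theorem 3.** *Suppose $H$ has order $n$, $\gamma_n\ne0$ and $\mathbf E|Z|^2<\infty$. Put*
$$
D=\frac{\mathbf E|H|^{n+2}}{n+1}+\frac{n+2}2\,\mathbf E|H|^n\,\mathbf E|Z|^2 .
$$
*Then*
$$
J\ \ge\ \frac{|\gamma_n|}{2\,(n-1)!!}\Big(\frac{|\gamma_n|}{2D}\Big)^{(n-1)/2}.
$$
*As $\sigma\to\infty$, the infimum of $J$ over noises with $\mathbf E|Z|^2\le\sigma^2$ has the exact order $\sigma^{1-n}$.*

We turn to the converse. Put $S(t)=\mathbf E\sin\langle t,H\rangle$. For an even continuous function $m$ on $\mathbb R^d$ define
$$
L[m](r)=\int\omega\,S(r\omega)\,m(r\omega)\,d\omega ,
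$$
where $d\omega$ is the uniform probability measure on the unit sphere. For an integer $s\ge0$ consider the following condition.

**Condition $K_s$.** There is an even real polynomial $P$ of degree at most $2s$, with $P(0)=1$, such that $L[P](r)=O(r^{n+2s+2})$ as $r\to0$.

This is a system of $s+1$ linear vector equations for the coefficients of $P$. It involves only the moments of $H$ up to order $n+2s$.

**Theorem 4.** *Let $H$ have order $n$.*

1) *If a noise with $\mathbf E|Z|^{2s}<\infty$ conceals $H$, then $K_s$ holds.*

2) *If $K_s$ holds, then $H$ is concealed by a noise that has a smooth, bounded, positive density and finite moments of all orders less than $2s+2$.*

3) *If $K_{(n-1)/2}$ holds, then $H$ is concealed by a noise that has a smooth log-concave density and satisfies Cramér's condition. For any $\delta>0$, this density can be chosen to lie everywhere within a factor $1\pm\delta$ of a spherically symmetric density.*

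4) *Condition $K_0$ is equivalent to $\gamma_n=0$. For $n=3$, condition $K_1$ holds if and only if $\gamma_3=0$ and $\gamma_5$ is orthogonal to the subspace*
$$
\mathcal N=\{v:\ \mathbf E\langle v,H\rangle HH'=0\}.
$$

The proofs of Theorems 3 and 4 are given in the Appendix. Theorem 4 answers our question.

**Corollary.** *The test is consistent for every symmetric noise with a finite mean if and only if $\gamma_n\ne0$. It is consistent for every symmetric noise satisfying Cramér's condition if and only if $K_{(n-1)/2}$ fails.*

For $n=3$ and $\mathcal N=\{0\}$, both criteria say that the skewness vector $\gamma_3$ is nonzero.

In the plane, $n=3$ and $\gamma_3=0$ imply $\mathcal N=\{0\}$. Indeed, a nonzero $v\in\mathcal N$ gives $\partial_vM_3\equiv0$. Then $M_3(t)=\langle w,t\rangle^3$ for some $w\ne0$, and $\gamma_3=\frac16\nabla\Delta M_3=|w|^2w\ne0$. So *every planar mixture of order 3 with zero skewness vector is concealed by a log-concave noise.*

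Concealment affects other procedures too. If $J=0$, then $\mathbf E\,Yw(|Y|)=0$ for every weight $w$ for which the expectation exists. The mean is then also the spatial median, and it solves every radial M-estimating equation.

**Example 1.** Let $h_0,\dots,h_k$ be affinely independent. Up to a factor, the only linear relation among them is $\sum\epsilon_jh_j=0$. Hence $\gamma_3=0$ exactly when all $|h_j|$ are equal.

In that case every spherically symmetric noise conceals $H$, because $\mathbf E(h_j+Z)\mathbb I\{|h_j+Z|\le b\}$ is $h_j$ times a function of $|h_j|$ and $b$. In all other cases no noise conceals $H$. Equal lengths force $\epsilon_j\le1/2$ for all $j$, by the triangle inequality. Thus affinely independent classes are always detected when the ordinary observations form a strict majority.

**Example 2.** With more classes a majority does not help. Take the following planar mixture.

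| $h_j$ | $(-1,0)$ | $(2,0)$ | $(-3,2)$ | $(-3,-2)$ |
|---|---|---|---|---|
| $32\,\epsilon_j$ | 18 | 12 | 1 | 1 |

Here $\mathbf EH=0$, $M_3(e_1)=3/4$ and $32\gamma_3=(-18+96-78,\,0)=0$. So a log-concave noise conceals this mixture, although each of the two large classes is alone at its distance from the mean.

**Example 3.** The tails of the noise matter. Let $d=3$ and $H=(H^0,\xi)$ with independent components. The vector $H^0$ is uniform on the vertices of an equilateral triangle inscribed in the unit circle. The variable $\xi$ takes the values $1,-2,3$ with probabilities $0.5,\,0.4,\,0.1$, so that $\mathbf E\xi=\mathbf E\xi^3=0$ and $\mathbf E\xi^5=12$.

Then $n=3$, $\gamma_3=0$, $e_3\in\mathcal N$ and $\langle e_3,\gamma_5\rangle=12$. This mixture is concealed by a noise with all moments of order less than 2, but by no noise with finite variance.

## 4. Consequences for the test

### 4.1. Gaussian noise and a change of coordinates

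Gaussian noise conceals only mixtures that are already balanced on each sphere. In particular, no Gaussian simulation could reveal the failure in Example 2. On the other hand, a simple randomization protects the test against all noises at once.

**Theorem 5.**

1) *Let $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Let $\Pi_1,\dots,\Pi_l$ be the orthogonal projections onto the eigenspaces of the distinct eigenvalues of $\Sigma$. Then $Z$ conceals $H$ if and only if*
$$
\mathbf E\big(H\ \big|\ |\Pi_1H|,\dots,|\Pi_lH|\big)=0 .
$$

2) *Fix $H$. For Lebesgue almost every $d\times d$ matrix $T$, the test applied to $TY_1,\dots,TY_N$ is consistent for every noise satisfying A1.*

The exceptional set of matrices in part 2 does not depend on the noise.

### 4.2. Error probabilities

Let $\psi(j)$ be the $\psi$-mixing coefficients of $\{Y_i\}$, and put $\Lambda=1+2\sum_{j\ge1}\psi(j)$. For independent observations $\Lambda=1$.

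**Theorem 6.**

1) *Under A1 and A3, $J_N\to J$ almost surely. Hence the type 1 error tends to zero for every $C>0$. The type 2 error tends to zero if $C<J$. If the noise conceals $H$, the type 2 error tends to one for every $C>0$.*

2) *Suppose also that $\Lambda<\infty$ and that Theorem 1 or Theorem 3 applies. Let $J_*$ be the lower bound given by that theorem. Then for all $N$ and all $C<J_*$,*
$$
\mathbf P\{J_N\le C\}\le\frac{4\Lambda\,\mathbf E|Y|^2}{N(J_*-C)^2}.
$$

The bound in part 2 depends on the noise law only through $\Sigma$.

## Conclusion

We have determined when the ball statistic detects a mixture regardless of the symmetric noise. The answer depends on one vector, $\gamma_n$. If it is nonzero, the statistic has an explicit lower bound for noises of finite variance, and for two classes we found the best asymptotic constant. If it is zero, some noise conceals the mixture, and a finite linear system decides how light the tails of that noise can be. For more than two classes we obtained the exact order of the least signal as the noise grows, but not the exact constant.

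## Appendix. Proofs of theorems

We use two identities. Let $w$ be a continuously differentiable nonincreasing function on $[0,\infty)$ with $w(0)=1$ and $w(\infty)=0$. By Fubini's theorem,
$$
\mathbf E\,Yw(|Y|)=\int_0^\infty\Psi(b)\,(-w'(b))\,db. \tag{2}
$$
The right side is an average of values of $\Psi$. The same identity holds for $\Psi_N$ and the centred sample.

Next, let $\varphi$ be the characteristic function of $Z$. It is real and even, so $\mathbf E\sin\langle t,Y\rangle=S(t)\varphi(t)$. Let $W\sim\mathcal N(0,I)$ be independent of $H$ and $Z$. Since $\mathbf E\,W\sin\langle W,y\rangle=ye^{-|y|^2/2}$, we have for every $R>0$
$$
\mathbf E\,Ye^{-|Y|^2/2R^2}=R\,\mathbf E\,W\,S(W/R)\,\varphi(W/R). \tag{3}
$$

### Theorem 1. Proof.

Put $\alpha=\epsilon|h|$ and $\beta=(1-\epsilon)|h|$. Then $H=\xi u$, where $\xi=\beta$ with probability $\epsilon$ and $\xi=-\alpha$ otherwise. We have $\alpha<\beta$ and $(1-\epsilon)\alpha=\epsilon\beta$. Hence for every odd function $q$,
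$$
\mathbf Eq(\xi)=\epsilon\beta\Big(\frac{q(\beta)}\beta-\frac{q(\alpha)}\alpha\Big). \tag{4}
$$
In particular, $\mathbf E\xi^3=\kappa$ and $\mathbf E\xi^5=\kappa(\alpha^2+\beta^2)$.

Consider $g(y)=-\langle u,y\rangle(R^2-|y|^2)_+^2$. Fix $z\in\mathbb R^d$ and put
$$
x=\langle u,z\rangle,\quad c=|z|^2-x^2-R^2,\quad p(t)=t(t^2+c)^2,\quad p_+(t)=t(t^2+c)_+^2 .
$$
Then
$$
g(tu\pm z)=p_+(t\pm x)-p(t\pm x).
$$

We first show that the term $p_+$ contributes a nonnegative amount. The derivative $p_+'$ is locally absolutely continuous, and almost everywhere
$$
p_+''(t)=(20t^3+12ct)\,\mathbb I\{t^2+c>0\}.
$$
This function is nondecreasing. Indeed, its derivative $60t^2+12c$ is nonnegative where $t^2+c>0$. If $c<0$, it also has jumps at $\pm\sqrt{-c}$, and both equal $8(-c)^{3/2}>0$.

So the odd function $q(t)=p_+(t+x)+p_+(t-x)$ satisfies $q''(t)=p_+''(x+t)-p_+''(x-t)\ge0$ for almost all $t>0$. It is convex on $[0,\infty)$ and vanishes at zero. Hence $q(t)/t$ is nondecreasing for $t>0$, and $\mathbf Eq(\xi)\ge0$ by (4).

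For the polynomial term,
$$
\tfrac12[p(t+x)+p(t-x)]=t^5+(10x^2+2c)\,t^3+c_1t,
$$
where $c_1$ does not depend on $t$. Since $\mathbf E\xi=0$, we obtain
$$
\tfrac12\mathbf E[g(H+z)+g(H-z)]\ge\kappa\,\big(2R^2-2|z|^2-8x^2-\alpha^2-\beta^2\big).
$$
Now average over the symmetric law of $Z$. By the definition of $R$, the result is $\mathbf Eg(Y)\ge\kappa R^2$. With $w(b)=(1-b^2/R^2)_+^2$ this reads
$$
-\langle u,\mathbf E\,Yw(|Y|)\rangle\ge\kappa/R^2. \tag{5}
$$
By (2), the left side is an average of $-\langle u,\Psi(b)\rangle$ over $0<b\le R$.

Theorem 1 is proved.

### Theorem 3. Proof.

Let $\eta=(-1)^{(n-1)/2}$. We use Taylor's formula for the sine, the vanishing of $M_j$ for odd $j<n$, and the bounds $|\varphi|\le1$ and $|1-\varphi(t)|\le\frac12\mathbf E\langle t,Z\rangle^2$. They give
$$
\Big|S(t)\varphi(t)-\frac{\eta M_n(t)}{n!}\Big|\le\frac{\mathbf E|\langle t,H\rangle|^{n+2}}{(n+2)!}+\frac{\mathbf E|\langle t,H\rangle|^n\ \mathbf E\langle t,Z\rangle^2}{2\,n!}.
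$$
Further, $\mathbf E\,WM_n(W)=n!!\,\gamma_n$. By Hölder's inequality, any $n+3$ vectors $a_i$ satisfy
$$
\mathbf E\prod_i|\langle a_i,W\rangle|\le(n+2)!!\prod_i|a_i|.
$$
Take $v=\eta\gamma_n/|\gamma_n|$ and $w(b)=e^{-b^2/2R^2}$. Substituting these estimates into (3), we find
$$
\langle v,\mathbf E\,Yw(|Y|)\rangle\ge\frac{R^{1-n}}{(n-1)!!}\Big(|\gamma_n|-\frac D{R^2}\Big). \tag{6}
$$
Choose $R^2=2D/|\gamma_n|$ and apply (2). This proves the inequality, and with it the lower bound of order $\sigma^{1-n}$.

For the upper bound take $Z=\lambda W$ with $\lambda=\sigma/\sqrt d$. Then $J$ is $\lambda$ times its value for the pair $(H/\lambda,W)$. By Taylor's formula, the odd part $f_{\rm odd}$ of the density of $H/\lambda+W$ satisfies $\int|y||f_{\rm odd}(y)|\,dy=O(\lambda^{-n})$. Hence $J=O(\sigma^{1-n})$.

Theorem 3 is proved.

### Theorem 4. Proof.

We start with a Fourier form of the balance law:
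$$
Z\text{ conceals }H\iff L[\varphi](r)=0\ \text{ for all }r>0. \tag{7}
$$
Suppose $\Psi\equiv0$. Then $\mathbf E\,Yw(|Y|)=0$ for all bounded measurable $w$. By orthogonal equivariance, $\int\omega\sin(r\langle\omega,y\rangle)\,d\omega=y\,w_r(|y|)$ with $|w_r|\le r$. Hence $L[\varphi](r)=\mathbf E\,Yw_r(|Y|)=0$.

Conversely, suppose $L[\varphi]\equiv0$. Writing (3) in polar coordinates, we see that it vanishes for all $R$. So the finite vector measure $\mathbf E\,Y\mathbb I\{|Y|^2\in\cdot\}$ has zero Laplace transform, and $\Psi\equiv0$. This proves (7).

Two properties of $L$ will be used repeatedly. First, for a radial factor $c(|t|)$ we have $L[cm](r)=c(r)L[m](r)$. Second, for an even polynomial $P$, the function $L[P]$ is odd and entire.

**Proof of 1).** Since $\mathbf E|Z|^{2s}<\infty$, we have $\varphi(t)=P(t)+o(|t|^{2s})$. Here $P$ is an even polynomial of degree at most $2s$, and $P(0)=1$. As $S(t)=O(|t|^n)$, (7) gives
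$$
L[P](r)=L[P-\varphi](r)=o(r^{n+2s}).
$$
The function $L[P]$ is odd and analytic, and $n+2s$ is odd. Therefore $L[P](r)=O(r^{n+2s+2})$.

**A signed solution.** For parts 2 and 3 we first solve $L[m]\equiv0$ without requiring $m$ to be a characteristic function. Let $P$ be given by $K_s$. Define a vector function and a matrix function by
$$
a(r)=r^{-n-2s-2}L[P](r),\qquad G(r)=r^{-n}\int\omega\omega'\,M_n(\omega)S(r\omega)\,d\omega .
$$
Both are even and entire. The matrix
$$
G(0)=\frac\eta{n!}\int\omega\omega'M_n(\omega)^2\,d\omega,\qquad \eta=(-1)^{(n-1)/2},
$$
is invertible. Indeed, for $v\neq0$ the nonzero homogeneous polynomial $\langle v,t\rangle M_n(t)$ does not vanish identically on the sphere. For a constant vector $v$,
$$
L[\langle v,t\rangle M_n(t)](r)=r^{2n+1}G(r)v .
$$
Let $G^{\rm adj}$ be the adjugate matrix, so that $GG^{\rm adj}=(\det G)I$. Put
$$
m(t)=\frac{\det G(|t|)\,P(t)-|t|^{2s+1-n}\big\langle G^{\rm adj}(|t|)\,a(|t|),\,t\big\rangle M_n(t)}{\det G(0)}. \tag{8}
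$$
This function is real and even. The second term of the numerator is $O(|t|^{2s+2})$, so $m$ extends continuously to the origin with $m(0)=1$. For $r>0$,
$$
\det G(0)\,L[m](r)=r^{n+2s+2}\big(\det G(r)\,a(r)-G(r)G^{\rm adj}(r)\,a(r)\big)=0 .
$$
Multiplying $m$ by a radial function preserves the equation $L[m]\equiv0$. By (7), it remains to find a radial multiplier that turns $m$ into the characteristic function of a suitable density.

**Proof of 2).** Put $q=2s+2$. Let $\chi$ be a smooth radial function with compact support, equal to 1 near the origin.

Even entire functions of $|t|$ are smooth functions of $t$. So by (8), $\chi m$ is the sum of a function in $C_c^\infty$ and a compactly supported function $m_1$ that is smooth away from the origin. The latter satisfies $|\partial^\beta m_1(t)|\le C_\beta|t|^{q-|\beta|}$ for every multi-index $\beta$.

Split $m_1$ into smooth dyadic pieces supported where $|t|\asymp2^{-j}$. Integration by parts bounds the inverse Fourier transform of the $j$-th piece by $C2^{-j(d+q)}(1+2^{-j}|x|)^{-d-q-1}$. Summing over $j$, we see that $\chi m$ is the Fourier transform of a real even function $\nu$ with
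$$
|\nu(x)|\le C(1+|x|)^{-d-q},\qquad\int\nu\,dx=1 .
$$

Let $p$ be the probability density proportional to $(1+|x|^2)^{-(d+q)/2}$. Put $p_\lambda(x)=\lambda^{-d}p(x/\lambda)$ and $f_0=p_\lambda*\nu$. Then $\lambda^df_0(\lambda x)=(p*\nu_\lambda)(x)$, where $\nu_\lambda(y)=\lambda^d\nu(\lambda y)$. Fix $0<\tau<1$ and note three facts.

- For $|y|\le\tau$ we have $|p(x-y)-p(x)|\le C\tau p(x)$, because $\nabla\ln p$ is bounded.
- For $|y|>\tau$ we have $|\nu_\lambda(y)|\le C_\tau\lambda^{-q}p(y)$.
- We have $p*p\le Cp$, because one of $|y|$ and $|x-y|$ is at least $|x|/2$.

Therefore
$$
|p*\nu_\lambda-p|(x)\le\int|\nu_\lambda(y)|\,|p(x-y)-p(x)|\,dy\le(C\tau+C_\tau\lambda^{-q})\,p(x),
$$
with new constants, where $C$ does not depend on $\tau$. Choose $\tau$ small and then $\lambda$ large. We obtain $\frac12p_\lambda\le f_0\le\frac32p_\lambda$.

So $f_0$ is a smooth, bounded, positive, symmetric density with all moments of order less than $q$. Its characteristic function is $\hat p(\lambda t)\chi(t)m(t)$, and it conceals $H$ by (7).

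**Proof of 3).** Now $2s+1-n=0$, so the power of $|t|$ in (8) disappears. The entries of $a$ and $G$ are even entire functions, each bounded by $C(1+|r|)^Ke^{K|\operatorname{Im}r|}$ for some $K$. For $t\in\mathbb C^d$, the number $r=(t_1^2+\dots+t_d^2)^{1/2}$ satisfies $|r|\le|t|$ and $|\operatorname{Im}r|\le|\operatorname{Im}t|$. Hence $m$ extends to an entire function on $\mathbb C^d$ with
$$
|m(t)|\le C(1+|t|)^{K_1}e^{K_1|\operatorname{Im}t|}.
$$
By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), such a function is the Fourier transform of a distribution $\nu$ with compact support. This distribution is real and even, and $\langle\nu,1\rangle=1$.

Let $\rho(x)=(1+|x|^2)^{1/2}$ and $V=\rho-\ln(1+\rho)$. Let $p$ be the probability density proportional to $e^{-V}$. With $e=\nabla\rho$ we have $|e|<1$ and
$$
\nabla^2V=\frac{I-ee'}{1+\rho}+\frac{ee'}{(1+\rho)^2}\ \succeq\ \frac I{4\rho^2},\qquad
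|\partial^\beta V|\le C_\beta\,\rho^{1-|\beta|}\quad(|\beta|\ge1). \tag{9}
$$
Put $f_0=p_\lambda*\nu$, with $p_\lambda(x)=\lambda^{-d}p(x/\lambda)$ and $\lambda\ge1$. Then
$$
\lambda^df_0(\lambda x)=p(x)U(x),\qquad U(x)=\big\langle\nu_y,\,e^{\Phi(x,y)}\big\rangle,\qquad \Phi(x,y)=V(x)-V(x-y/\lambda).
$$
Let $y$ range over a fixed ball that contains the support of $\nu$ in its interior. For all multi-indices $\alpha,\beta$, (9) gives
$$
|\partial_x^\alpha\partial_y^\beta\Phi(x,y)|\le C_{\alpha\beta}\,\lambda^{-1}\rho(x)^{-|\alpha|}.
$$
For $\beta=0$ this follows from the mean value theorem, and for $\beta\ne0$ by direct differentiation. By the chain rule, $e^\Phi-1$ satisfies bounds of the same form. A distribution with compact support has finite order, so
$$
|\partial^\alpha(U-1)(x)|\le C\lambda^{-1}\rho(x)^{-|\alpha|},\qquad|\alpha|\le2 .
$$
For large $\lambda$ we get $|U-1|\le\min(\delta,1/2)$ and $\|\nabla^2\ln U\|\le C\lambda^{-1}\rho^{-2}<1/(4\rho^2)$. By (9), the function $\ln(pU)$ is then concave.

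Thus $f_0$ is a smooth, symmetric, log-concave density lying within a factor $1\pm\delta$ of $p_\lambda$. In particular, it satisfies Cramér's condition. Its characteristic function is $\hat p(\lambda t)m(t)$, and it conceals $H$ by (7).

**Proof of 4).** The spherical mean of a homogeneous polynomial equals its Gaussian mean times a positive constant that depends only on the degree and the dimension. So the coefficient of $r^n$ in $L[1]$ is a nonzero multiple of $\mathbf E\,WM_n(W)=n!!\,\gamma_n$. This proves the first statement.

Let $n=3$ and $P(t)=1-\frac12\langle t,Qt\rangle$, where $Q$ is any symmetric matrix. The coefficient of $r^3$ in $L[P]$ vanishes exactly when $\gamma_3=0$. Suppose it does. The coefficient of $r^5$ is a positive multiple of
$$
\tfrac1{120}\mathbf E\,WM_5(W)+\tfrac1{12}\mathbf E\,WM_3(W)\langle W,QW\rangle .
$$
Gaussian integration by parts gives
$$
\mathbf E\,W\langle W,h\rangle^3\langle W,QW\rangle=3(\operatorname{tr}Q)|h|^2h+6\langle h,Qh\rangle h+6|h|^2Qh .
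$$
After averaging over $H$, the first and last terms vanish because $\gamma_3=0$. So $K_1$ requires exactly that
$$
\gamma_5+4\,\mathbf E\langle H,QH\rangle H=0
$$
for some symmetric $Q$. The range of the linear map $Q\mapsto\mathbf E\langle H,QH\rangle H$ is the orthogonal complement of $\mathcal N$.

Theorem 4 is proved.

### Theorem 5. Proof.

1\) Let $\lambda_1,\dots,\lambda_l$ be the distinct eigenvalues of $\Sigma$. Completing the square, we get for $\zeta>0$
$$
\mathbf E\,Ye^{-\zeta|Y|^2/2}=\det(I+\zeta\Sigma)^{-1/2}(I+\zeta\Sigma)^{-1}\,\mathbf E\,H\exp\Big(-\frac12\sum_i\frac{\zeta\,|\Pi_iH|^2}{1+\zeta\lambda_i}\Big).
$$
Concealment means that the left side vanishes for all $\zeta>0$. It therefore suffices to show that the functions
$$
\exp\Big(-\frac12\sum_i\frac{a_i\zeta}{1+\zeta\lambda_i}\Big),\qquad a\in\mathbb R^l,
$$
are linearly independent.

We use induction on $l$. A linear relation among them continues analytically to $\mathbb C\setminus\{-1/\lambda_1,\dots,-1/\lambda_l\}$. Let $a_1^*$ be the largest value of $a_1$ in the relation, and divide by the corresponding factor $\exp(-\frac12a_1^*\zeta/(1+\zeta\lambda_1))$. The terms with $a_1=a_1^*$ then add up to a function that is analytic at $-1/\lambda_1$.

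As real $\zeta\downarrow-1/\lambda_1$, all other terms tend to zero faster than any power of $\zeta+1/\lambda_1$. So this analytic function is identically zero. Its coefficients vanish by the induction hypothesis, and we repeat the argument with the remaining terms.

2\) For invertible $T$, the vector $TH$ has order $n$ and the noise $TZ$ satisfies A1. Since $n-1$ is even, $\mathbf E|TH|^{n-1}TH$ is a polynomial in the entries of $T$. At $T=e_1v'$ it equals $M_n(v)e_1$, so it is not identically zero. Hence it is nonzero for almost every $T$. Now apply parts 1 and 4 of Theorem 4 with $s=0$.

Theorem 5 is proved.

### Theorem 6. Proof.

1\) Put
$$
\tilde\Psi_N(b)=\frac1N\sum_iY_i\,\mathbb I\{|Y_i|\le b\},\qquad F_N(b)=\frac1N\sum_i|Y_i|\,\mathbb I\{|Y_i|\le b\}.
$$
The function $F_N$ is nondecreasing. So are the two functions obtained from each coordinate of $\tilde\Psi_N$ by taking the positive and negative parts of the summands. By the ergodic theorem, all of them converge almost surely at every rational $b$ and at $b=\infty$. Their limits are bounded and continuous, since $Y$ has a density. Hence the convergence is uniform in $b$.

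Also $\theta_N\to0$ almost surely, and
$$
|\Psi_N(b)-\tilde\Psi_N(b)|\le|\theta_N|+F_N(b+|\theta_N|)-F_N(b-|\theta_N|).
$$
The right side tends to zero uniformly in $b$. So $J_N\to J$. The argument does not use A2, and for a homogeneous sample $J=0$.

2\) By (5) or (6), there are a unit vector $v$ and a weight $w$ such that $g(y)=\langle v,y\rangle w(|y|)$ satisfies $\mathbf Eg(Y)\ge J_*$. Clearly $|g(y)|\le|y|$.

The Jacobian matrix of $y\mapsto yw(|y|)$ is symmetric, with eigenvalues $w(b)$ and $(bw(b))'$ at $b=|y|$. Put $x=b^2/R^2$. The second eigenvalue is $(1-x)_+(1-5x)$ for the biweight and $(1-x)e^{-x/2}$ for the Gaussian weight. All these values lie in $[-1,1]$, so $g$ is 1-Lipschitz. By the sample form of (2),
$$
J_N\ge\frac1N\sum_ig(Y_i-\theta_N)\ge J_*-\Big|\frac1N\sum_ig(Y_i)-\mathbf Eg(Y)\Big|-|\theta_N| .
$$
Real functions $\xi_1,\xi_2$ of observations that are $j$ steps apart satisfy the standard $\psi$-mixing inequality $|\operatorname{Cov}(\xi_1,\xi_2)|\le\psi(j)\,\mathbf E|\xi_1|\,\mathbf E|\xi_2|$. Hence each of the last two terms has mean square at most $\Lambda\mathbf E|Y|^2/N$. Chebyshev's inequality completes the argument.

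Theorem 6 is proved.
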